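# A Direct Proof of Certified In-Context Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent theorem of Anonymous (2026): a structured softmax Transformer, trained for finitely many steps on noisy temporal-difference labels and then frozen, yields a certified near-optimal policy from one reused trajectory. The original proof shows that the learned operator is uniformly close to a teacher operator and that the teacher contracts. We avoid both steps by analyzing the learned operator itself. Bellman errors weighted by frozen attention scores form a martingale whether or not those scores are accurate, and one identity then bounds the evaluation error. The proof has five elementary lemmas and uses only the Bellman equations and the Hoeffding–Azuma inequality. It recovers the theorem with its original hypotheses, algorithm and constants. It also shows that the number of attention training steps can be independent of the target accuracy.

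## 1 Introduction

In in-context reinforcement learning, a network with frozen weights must turn data from a new task into a good policy. Anonymous (2026), cited below as CST, proves an end-to-end guarantee of this kind. A softmax attention block is fitted to a temporal-difference (TD) teacher by projected gradient descent and then used as the evaluator in policy iteration. With high probability, the procedure outputs a policy and a valid, small bound on its suboptimality.

The proof in CST passes through fourteen numbered results and is organized around the teacher. It converts parameter error into operator error on all bounded inputs, derives contraction of the empirical teacher from a population attention matrix, and transfers the conclusion to the learned block. Every error in an attention score is therefore charged as a bias at every evaluation step.

That charge is unnecessary. At the true action values, each TD error has conditional mean zero, and this remains true after multiplication by any weight that is known before the transition. The learned unnormalized attention weights are of this kind. We can therefore apply concentration to the learned block directly. We need only that its weights have bounded ratios and favor transitions from the queried state–action pair.

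**Our Contributions.**

*A shorter proof at full strength.* We prove CST's Theorem 4.1 without a uniform operator approximation, a derivative of the softmax operator, a population operator or a Poisson equation. One scalar lemma covers both training stages, and one policy comparison covers both nontrivial branches of the certificate. No result of CST is assumed.

*Weaker resource requirements.* The same proof shows that a fixed accuracy suffices for the attention scores. Their training takes $O(1)$ steps in place of $O(\log(1/\epsilon))$. The context-length threshold also falls by a factor of at least $n^2$, where $n$ is the number of state–action pairs.

## 2 Related work

To our knowledge, CST contains the only earlier proof of the theorem. Table 1 compares the two arguments.

| Step | CST, with its numbering | This proof |
|---|---|---|
| Training | A Euclidean analysis of each stage (B.7–B.9, A.2) | One scalar recursion for every parameter |
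| Learned versus teacher operator | Softmax derivative and uniform error bound (B.3, A.3) | Not needed |
| Visit counts | Poisson equation (B.12) | Lower tail of a Doob martingale |
| Stability | Population matrix, perturbation bound, teacher contraction (B.13) | One fraction bounding the learned attention |
| Evaluation | Teacher residual, then transfer (B.15, A.10, A.11) | Learned residual and one identity |
| Certification | Two resolvent arguments (B.17, A.13) | One scalar comparison, used twice |

Table 1: The two proofs. Both end with the same choice of budgets (CST, Corollary A.17).

**Attention and in-context control.** The model, algorithm and Theorem 4.1 are due to CST. From its proof we keep the union bound over deterministic policies, concentration before normalization, the mean-value treatment of the score gradient, and the certificate induction. Xie et al. (2026) introduced weighted softmax TD and obtained contraction from large diagonal attention, with prescribed parameters. Liang & Lai (2026) and Mo et al. (2026) prove local convergence of training for other control updates. Sui et al. (2026) bound the loss of the policy returned by a constructed softmax decoder.

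**Weighted residuals and concentration.** It is well known that preconditioning a TD residual preserves its solution (Yao & Liu, 2008). Martingale bounds for weighted Bellman noise appear in kernel-based reinforcement learning (Domingues et al., 2020). Our contribution is to apply these observations to the trained scores. The visit-count estimate is an instance of the martingale method for mixing sequences (Kontorovich & Ramanan, 2008; Kontorovich & Weiss, 2012).

**Scalar descent and policy iteration.** Lemma B.1 is a noisy one-dimensional version of the convergence of gradient descent for a strictly increasing neuron (Yehudai & Shamir, 2020). Lemma B.2 is the classical approximate policy iteration estimate (Bertsekas & Tsitsiklis, 1996). Applied to an optimal policy, it gives a greedy-loss bound of the type in Singh & Yee (1994). We prove both lemmas.

## 3 Setup and algorithm

We use the setting of CST. A finite Markov decision process has discount $\gamma\in(0,1)$, kernel $P$, mean reward $r$, and rewards bounded in absolute value by $R_{\max}>0$. Its state–action pairs are indexed by $[n]$, with $n\ge2$. Put $B=R_{\max}/(1-\gamma)$ and $\mathcal Q_B=[-B,B]^n$, and let $\Pi_B$ be clipping to $\mathcal Q_B$. Unmarked norms are supremum norms.

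Target policies are deterministic and stationary, so there are $P_{\det}=|\mathcal A|^{|\mathcal S|}$ of them. A policy $\pi$ has values $V^\pi$ and $Q^\pi\in\mathcal Q_B$. Its gap to the optimal value is $D(\pi)=\|V^\star-V^\pi\|$.

**Deployment sampling.** A behavior policy $b$ generates pairs $X_t=(S_t,A_t)$ and rewards $R_{t+1}$. The initial information $\mathcal I_0$ includes the task, $b$, the training data and the learned parameters. Let $\mathcal H_t$ be generated by $\mathcal I_0$ and the trajectory through $X_t$. We assume

$$\mathbb E[R_{t+1}\mid\mathcal H_t]=r(X_t),\qquad \mathbb P(S_{t+1}=s'\mid\mathcal H_t)=P(s'\mid X_t),\tag{1}$$

and that $A_{t+1}$ has law $b(\cdot\mid S_{t+1})$ given everything before it. Thus $X_t$ is Markov with respect to $\mathcal H_t$. Call its kernel $K_b$. The context for a target $\pi$ is $\mathcal D^\pi_m=\{(X_t,R_{t+1},y_t)\}_{t<m}$, where $y_t=(S_{t+1},\pi(S_{t+1}))$.

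### 3.1 Evaluator and training procedure

With exact address masks, the evaluator is the following map of a record $\mathcal D=\{(x_t,R_{t+1},y_t)\}_{t<m}$ and a memory $Q\in\mathcal Q_B$:

$$G_\theta(\mathcal D,Q)(x)=Q(x)+\sum_{t<m}w_t(x)\big[c_rR_{t+1}+c_pQ(x_t)+c_sQ(y_t)\big],\qquad w_t(x)=\frac{e^{A_{x,x_t}}}{\sum_{v<m}e^{A_{x,x_v}}}.\tag{2}$$

The parameter $\theta=(A,c)$ lies in the box $\Theta$ defined by $A_{xn}=0$, $|A_{xu}|\le M_A$ and $c\in[-C,C]^3$, where $C>1$. For a fixed $\tau\in(0,M_A)$, the teacher $\theta^\star$ has

$$A^\star_{xu}=\tau\mathbf 1\{x=u\}-\tau\mathbf 1\{x=n\},\qquad c^\star=(1,-1,\gamma).$$

**Probe curriculum.** Fix $r_0\in(0,R_{\max}]$. Let $\ell(z)=(1+e^{-z})^{-1}$ and $s_M=\ell'(M_A)$, so that $s_M\le\ell'\le1/4$ on $[-M_A,M_A]$. There are $n+2$ probe inputs, whose teacher outputs can be read from (2):

$$\begin{array}{c|c|c|c}
\text{probe}&\mathcal D&Q&G_{\theta^\star}(\mathcal D,Q)(x)-Q(x)\\\hline
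U_R&\{(1,r_0,n)\}&0&r_0c_r^\star\\
U_P&\{(1,0,n)\}&B\mathbf e_1&Bc_p^\star\\
U_S&\{(1,0,n)\}&B\mathbf e_n&Bc_s^\star\\
U_u\ (u<n)&\{(u,r_0,n),(n,0,n)\}&0&r_0\ell(A^\star_{xu})
\end{array}\tag{3}$$

Let $\bar Y_U$ be the mean training label of probe $U$. For the first three probes, average $\bar Y_U(x)-Q(x)$ over $x$ and divide by $r_0$, $B$ and $B$ respectively. This defines $\widehat c\in\mathbb R^3$. The two losses are

$$\mathcal L_C(c)=\tfrac12\|c-\widehat c\|_2^2,\qquad \mathcal L_A(A)=\tfrac12\sum_{x}\sum_{u<n}\big[\bar c_r\ell(A_{xu})-\bar Y_{U_u}(x)/r_0\big]^2.\tag{4}$$

Training starts anywhere in $\Theta$. It takes $K_C$ projected gradient steps of size $\eta_C\in(0,1]$ on $\mathcal L_C$, ending at $\bar c$. It then takes $K_A$ projected steps of size $\eta_A\in(0,64/9]$ on $\mathcal L_A$, ending at $\bar A$. The result $\widehat\theta=(\bar A,\bar c)$ is frozen. A sample that misses a probe counts as a failure.

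**Algorithm 1 (CST).** The inputs are a policy $\pi_0$, a radius $E$, and integers $m,L,J\ge1$. Collect $m$ transitions, and put $C_0=2B$ and $\mathcal F_{-1}=\mathcal Q_B$. For $j=0,\dots,J-1$:

1. Starting from zero, apply $Q\mapsto\Pi_BG_{\widehat\theta}(\mathcal D_m^{\pi_j},Q)$ a total of $L$ times to obtain $\widehat Q_j$.
2. Let $\pi_{j+1}$ be greedy for $\widehat Q_j$, with fixed tie-breaking.
3. Update the certificate:

$$\begin{aligned}
\mathcal F_j&=\mathcal F_{j-1}\cap\{Q:\|Q-\widehat Q_j\|\le E+\gamma C_j\},\\
Z_j&=\frac1{1-\gamma}\max_{s,a}\ \max_{Q,Q'\in\mathcal F_j}\big[Q(s,a)-Q'(s,\pi_{j+1}(s))\big],\\
C_{j+1}&=\min\Big\{2B,\ \gamma C_j+\frac{2E}{1-\gamma},\ Z_j\Big\}.
\end{aligned}\tag{5}$$

Return $\pi_J$ and $C_J$. If some $\mathcal F_j$ is empty, the reported certificate is $2B$. Our $Z_j$ equals the one in CST's equation (28), with its two envelope terms added together.

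### 3.2 Assumptions

**Assumption 3.1 (Coverage, mixing and margin).** Given $\mathcal I_0$, the kernel $K_b$ has a stationary law $\mu_b$. For deterministic $\mu_0>0$, $C_{\rm mix}<\infty$ and $r_{\rm mix}\in[0,1)$,

$$\min_x\mu_b(x)\ge\mu_0,\qquad \max_z\|K_b^k(z,\cdot)-\mu_b\|_{\rm TV}\le C_{\rm mix}r_{\rm mix}^k\quad(k\ge0).\tag{6}$$

Write $H=C_{\rm mix}/(1-r_{\rm mix})$. The score $\tau$ satisfies

$$\kappa:=d_\star-\frac{1+\gamma}2>0,\qquad\text{where}\quad d_\star=\frac{e^\tau\mu_0}{1+(e^\tau-1)\mu_0}.\tag{7}$$

Put $\rho=1-\kappa$, and note that $\kappa<1/2<d_\star\le1$.

**Assumption 3.2 (Labels).** The $N$ training pairs of input and label are i.i.d. Each label is the output of $G_{\theta^\star}$ plus noise. Given the input, the noise has mean zero and Euclidean norm at most $\sigma$.

**Assumption 3.3 (Probes).** Each probe can be recognized from the input and occurs with probability at least $p_{\min}>0$.

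## 4 Main results

Fix $\delta\in(0,1)$ and $e_{\rm op}>0$, and run Algorithm 1 with

$$E=B\rho^L+\frac{1-\rho^L}{\kappa}(e_{\rm op}+b_m),\qquad b_m=2Be^\tau\sqrt{\frac{2\log(6nP_{\det}/\delta)}m}.\tag{8}$$

CST states its budgets through the following constants, which we need only in Appendix A.4:

$$d=n(n-1),\qquad L_G=2C(R_{\max}+2B)+\sqrt{R_{\max}^2+2B^2},\qquad D_C=\sqrt{2(C+1)^2+(C+\gamma)^2},$$

$$e_A=\frac{e_{\rm op}}{2L_G},\qquad e_C=\min\Big\{\frac12,\,e_A,\,\frac{e_As_M^2}{2\sqrt d}\Big\},\qquad \nu_0=\min\Big\{\frac{e_C}{2\sqrt{r_0^{-2}+2B^{-2}}},\,\frac{r_0e_As_M^2}{2\sqrt d}\Big\}.$$

The *original budgets* are nonnegative integers with

$$\begin{gathered}
Np_{\min}\ge\max\Big\{8\log\frac{6(n+2)}\delta,\ \frac{4\sigma^2}{\nu_0^2}\log\frac{12n(n+2)}\delta\Big\},\qquad K_C\ge\frac1{\eta_C}\log\frac{2D_C}{e_C},\\
K_A\ge\frac4{\eta_As_M^2}\log\frac{4M_A\sqrt d}{e_A},\qquad m\ge\max\Big\{\frac{16ne^\tau H}\kappa,\ \frac{512n^2e^{2\tau}H^2}{\kappa^2}\log\frac{6n}\delta\Big\}.
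\end{gathered}$$

**Theorem 4.1 (CST, Theorem 4.1).** *Suppose that (1), Assumptions 3.1–3.3 and the original budgets hold. For any initialization in $\Theta$ and any $J,L\ge1$, with probability at least $1-\delta$,*

$$D(\pi_J)\le C_J\le2B\gamma^J+\frac2{(1-\gamma)^2}\Big[B\rho^L+\frac{e_{\rm op}+b_m}\kappa\Big].\tag{9}$$

*For $0<\epsilon<2B$, put $t_\epsilon=\epsilon(1-\gamma)^2/12$. The right side of (9) is at most $\epsilon$ when*

$$2B\gamma^J\le\epsilon/2,\qquad B\rho^L\le t_\epsilon,\qquad e_{\rm op},\,b_m\le\kappa t_\epsilon.\tag{10}$$

*With the confidence and the structural and conditioning constants fixed, sufficient budgets as $\epsilon\downarrow0$ are*

$$N=O(1+\sigma^2\epsilon^{-2}),\qquad m=O(\epsilon^{-2}),\qquad K_C+K_A,\ L,\ J=O(\log(1/\epsilon)).\tag{11}$$

Our proof uses just two tolerances, $\alpha$ for the scores and $\beta$ for the coefficients. It gives the following statement, of which the original budgets are a special case.

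**Theorem 4.2 (Weaker budgets suffice).** *Let $\alpha,\beta>0$ satisfy*

$$\beta\le\min\{1/2,\ s_M\alpha/6\},\qquad 3B\beta+B(8\alpha-\kappa)_+\le e_{\rm op}.\tag{12}$$

*Then (9) still holds with probability at least $1-\delta$ if the original budgets are replaced by*

$$\begin{gathered}
Np_{\min}\ge\max\Big\{\log\frac{6(n+2)}\delta,\ \frac{16\sigma^2}{r_0^2\beta^2}\log\frac{12n(n+2)}\delta\Big\},\qquad K_C\ge\frac1{\eta_C}\log\frac{2(C+1)}\beta,\\
K_A\ge\frac4{\eta_As_M^2}\log\frac{4M_A}\alpha,\qquad m\ge\frac{100H^2}{\kappa^2\mu_0^2}\log\frac{3n}\delta.
\end{gathered}\tag{13}$$

Score errors up to $\kappa/8$ contribute nothing to $e_{\rm op}$ in (12). We may therefore take $\alpha=\kappa/8$ and $\beta=\min\{s_M\kappa/48,\ e_{\rm op}/(3B)\}$. With this choice $K_A$ does not depend on $\epsilon$. For small $\epsilon$, the noise term in $N$ also loses the factor $n(n-1)s_M^{-4}$ present in the original budget.

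## 5 Proof outline

**Training is one-dimensional.** Both losses and both projections separate over coordinates. Each parameter is fitted to one number through an increasing function, so one scalar lemma gives the accuracies $\alpha$ and $\beta$.

**One identity controls the learned update.** Fix a target $\pi$ and a memory $Q$. Put $\Delta=Q-Q^\pi$ and

$$\xi_t^\pi=R_{t+1}+\gamma Q^\pi(y_t)-Q^\pi(X_t).$$

The TD error at $Q$ is $\xi_t^\pi+\gamma\Delta(y_t)-\Delta(X_t)$. Since the learned weights $w_t(x)$ sum to one, (2) becomes

$$\begin{aligned}
G_{\widehat\theta}(\mathcal D_m^\pi,Q)(x)-Q^\pi(x)=\sum_{t<m}w_t(x)\Big[&\xi_t^\pi+\gamma\Delta(y_t)+\big(\Delta(x)-\Delta(X_t)\big)\\
&+(\bar c-c^\star)\cdot\big(R_{t+1},Q(X_t),Q(y_t)\big)\Big].
\end{aligned}\tag{14}$$

The first term is a normalized martingale sum. The second is at most $\gamma\|\Delta\|$. The third vanishes when $X_t=x$, and those transitions receive most of the attention. The fourth is at most $3B\beta$.

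**One comparison validates the certificate.** A policy that is nearly greedy for $Q^\pi$ has gap not much larger than $\gamma D(\pi)$. Taking $\pi=\pi_j$ justifies the second entry of the minimum in (5). Taking $\pi$ optimal justifies the third.

Appendix A carries out these steps in full, and Appendix B proves the two general lemmas they use.

## 6 Conclusion

The guarantee of CST follows from coordinatewise training bounds and one identity for the learned update. Only the three TD coefficients need to become more accurate as $\epsilon$ decreases. The attention scores serve to keep the iteration stable, and a fixed accuracy is enough for that. The argument relies on the scores being frozen before the trajectory is drawn, as CST's protocol prescribes.

## A Proofs of the main results

We use the Hoeffding–Azuma inequality in the following form (Hoeffding, 1963; Azuma, 1967; Cesa-Bianchi & Lugosi, 2006, Lemma A.7). Let $\chi_0,\dots,\chi_{k-1}$ be martingale differences. Suppose each lies within a constant distance $h$ of some quantity determined by the past. Then, for $\lambda>0$,

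$$\mathbb P\Big(\sum_{t<k}\chi_t>h\sqrt{2k\lambda}\Big)\le e^{-\lambda}.\tag{15}$$

Sections A.1–A.3 work under the hypotheses of Theorem 4.2.

### A.1 Coordinatewise training

**Lemma A.1 (Parameter accuracy).** *With probability at least $1-\delta/3$, every probe occurs and*

$$\|\bar c-c^\star\|\le\beta,\qquad\max_{x,u}|\bar A_{xu}-A^\star_{xu}|\le\alpha.\tag{16}$$

*Proof.* Put $\nu=r_0\beta/2$. We first show that every probe occurs and that every coordinate of its mean label has error at most $\nu$.

The count $N_U$ of a probe $U$ is binomial, and $\mathbb P(N_U=0)\le e^{-Np_{\min}}\le\delta/(6(n+2))$. If $\sigma\le\nu$, no mean can have error above $\nu$. Otherwise set $\lambda=\nu^2/(2\sigma^2)<1$. Apply (15) conditionally on the inputs and then average. The probability that $U$ occurs and a given coordinate has error above $\nu$ is at most

$$2\,\mathbb Ee^{-\lambda N_U}\le2\big(1-p_{\min}(1-e^{-\lambda})\big)^N\le2e^{-Np_{\min}\lambda/2}\le\frac\delta{6n(n+2)}.$$

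A union bound over probes and coordinates gives total failure probability at most $\delta/3$.

On the remaining event, (3) and $r_0\le B$ give $\|\widehat c-c^\star\|\le\beta/2$. Lemma B.1 with $f(z)=z$ yields

$$\|\bar c-c^\star\|\le\beta/2+(C+1)e^{-\eta_CK_C}\le\beta.$$

In particular $\bar c_r\in[1/2,3/2]$, so $f=\bar c_r\ell$ has slope in $[s_M/2,\,3/8]$ on $[-M_A,M_A]$. The target $\bar Y_{U_u}(x)/r_0$ is within $\beta/2$ of $\ell(A^\star_{xu})$, and hence within $3\beta/2$ of $f(A^\star_{xu})$. Since $\eta_A\le(3/8)^{-2}$, the same lemma gives, for each free score,

$$|\bar A_{xu}-A^\star_{xu}|\le3\beta/s_M+2M_Ae^{-\eta_As_M^2K_A/4}\le\alpha.\qquad\square$$

### A.2 Learned attention on the reused context

Condition on $\mathcal I_0$ and suppose that (16) holds. The learned parameters are now constants, and $w_t(x)$ denotes their attention weights.

**Lemma A.2 (Matching mass and noise).** *If $\alpha\le1/3$, then with probability at least $1-2\delta/3$, for all $x$ and all policies $\pi$,*

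$$\sum_{t:X_t=x}w_t(x)\ge d_\star-2\alpha-\frac\kappa4,\qquad\Big|\sum_{t<m}w_t(x)\xi_t^\pi\Big|\le b_m.\tag{17}$$

*Proof.* Let $m_x=\#\{t<m:X_t=x\}$, and for $0\le t\le m$ consider the martingale

$$\Phi_t=\mathbb E[m_x\mid\mathcal H_t]=\#\{i<t:X_i=x\}+\sum_{k=0}^{m-t-1}K_b^k(X_t,x).$$

By (6), the last sum is within $H$ of $(m-t)\mu_b(x)$. Hence $\Phi_0\ge m\mu_0-H$, and $\Phi_{t+1}-\Phi_t$ is within $H$ of an $\mathcal H_t$-measurable quantity. Apply (15) to the negated increments with $\lambda=\log(3n/\delta)\ge1$. With probability at least $1-\delta/3$, every $x$ satisfies

$$\frac{m_x}m\ge\mu_0-\frac{H+H\sqrt{2m\lambda}}m\ge\mu_0-\frac52H\sqrt{\frac\lambda m}\ge\Big(1-\frac\kappa4\Big)\mu_0=:v,$$

where the last inequality uses (13). By (16), $\bar A_{xx}-\bar A_{xu}\ge\tau-2\alpha$ for $u\ne x$. The resulting lower bound on the matching mass is increasing in $m_x/m$, so

$$\sum_{t:X_t=x}w_t(x)\ge\frac{e^{\tau-2\alpha}v}{e^{\tau-2\alpha}v+1-v}\ge\frac{e^{\tau-2\alpha}v}{1+(e^\tau-1)\mu_0}=e^{-2\alpha}\Big(1-\frac\kappa4\Big)d_\star\ge d_\star-2\alpha-\frac\kappa4.$$

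For the second bound, fix $x$ and $\pi$, and put $W_t=\exp(\bar A_{x,X_t}-\min_u\bar A_{xu})$. This weight is $\mathcal H_t$-measurable, and $1\le W_t\le e^{\tau+2\alpha}\le2e^\tau$. By (1) and the Bellman equation, the variables $W_t\xi_t^\pi$ are martingale differences. Each is within $2Be^\tau$ of $-W_tQ^\pi(X_t)$, because $|R_{t+1}+\gamma Q^\pi(y_t)|\le B$.

By (15), $|\sum_tW_t\xi_t^\pi|\le mb_m$ except with probability $\delta/(3nP_{\det})$. Divide by $\sum_tW_t\ge m$ and take a union bound over $x$ and $\pi$. $\square$

### A.3 Evaluation, improvement and certification

**Lemma A.3 (One learned step).** *With probability at least $1-\delta$ over training and deployment, for all policies $\pi$ and all $Q\in\mathcal Q_B$,*

$$\|\Pi_BG_{\widehat\theta}(\mathcal D_m^\pi,Q)-Q^\pi\|\le\rho\|Q-Q^\pi\|+e_{\rm op}+b_m.\tag{18}$$

*Proof.* Work on the event of Lemma A.1. If $\alpha>1/3$, then (12) and $\kappa<1/2$ force $e_{\rm op}>2B$, so (18) is immediate. Otherwise intersect with the event of Lemma A.2. The total failure probability is at most $\delta$.

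By (16) and (17), the right side of identity (14) has absolute value at most

$$b_m+\Big[\gamma+2\Big(1-d_\star+2\alpha+\frac\kappa4\Big)\Big]\|\Delta\|+3B\beta.$$

By (7), the bracket equals $\rho+(8\alpha-\kappa)/2$. Since $\|\Delta\|\le2B$, condition (12) bounds the whole expression by $\rho\|\Delta\|+e_{\rm op}+b_m$. Clipping cannot increase the distance to $Q^\pi\in\mathcal Q_B$. $\square$

*Proof of Theorem 4.2.* Work on the event of Lemma A.3. It covers every policy, and so covers the data-dependent policies $\pi_j$. Iterating (18) from an initial error of at most $B$ gives $\|\widehat Q_j-Q^{\pi_j}\|\le E$ for every $j$.

We show by induction that $D(\pi_j)\le C_j$ and $Q^\star\in\mathcal F_{j-1}$. Both hold for $j=0$. If they hold for $j$, the first part of Lemma B.2 gives $\|\widehat Q_j-Q^\star\|\le E+\gamma C_j$. Thus $Q^\star\in\mathcal F_j$, and the fallback is not used. Now apply the second part of Lemma B.2 twice, with $\pi'=\pi_{j+1}$.

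- Take $\pi=\pi_j$. Greediness for $\widehat Q_j$ allows $g=2E$, so $D(\pi_{j+1})\le\gamma C_j+2E/(1-\gamma)$.
- Take $\pi$ optimal. Choosing $Q=Q'=Q^\star$ in (5) allows $g=(1-\gamma)Z_j$, so $D(\pi_{j+1})\le Z_j$.

Also $D(\pi_{j+1})\le2B$. Hence $D(\pi_{j+1})\le C_{j+1}$, which completes the induction.

Finally, $C_{j+1}\le\gamma C_j+2E/(1-\gamma)$ gives $C_J\le2B\gamma^J+2E/(1-\gamma)^2$. Substituting (8) proves (9). $\square$

### A.4 The original budgets and the resource rates

*Proof of Theorem 4.1.* Take $\alpha=e_A/\sqrt d$ and $\beta=e_C$. Then $\beta\le1/2$ and $\beta\le s_M^2\alpha/2\le s_M\alpha/8$. Since $L_G\ge4B$ and $d\ge2$,

$$3B\beta+8B\alpha\le11B\alpha\le2L_G\sqrt d\,\alpha=e_{\rm op}.\tag{19}$$

This verifies (12). The original budgets imply each part of (13):

- For $N$, use $\nu_0\le r_0\beta/2$.
- For $K_C$, use $D_C\ge C+1$.
- For $K_A$, the two conditions coincide.
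- For $m$, the inequality $d_\star>1/2$ gives $1/\mu_0<1+e^\tau\le2e^\tau$. The threshold in (13) is therefore at most $n^{-2}$ times the original one.

Theorem 4.2 now gives (9). Under (10), its right side is at most $\epsilon/2+6t_\epsilon/(1-\gamma)^2=\epsilon$.

For the rates, take $e_{\rm op}=\kappa t_\epsilon$ and the least admissible integers. For small $\epsilon$, the quantities $e_A$, $e_C$ and $\nu_0$ are fixed multiples of $\epsilon$. This gives the rates for $N$, $K_C$ and $K_A$. The rates for $J$, $L$ and $m$ follow from (8) and (10), because the threshold on $m$ does not depend on $\epsilon$. $\square$

*Remark A.4 (Uniform operator accuracy).* Theorem 4.1 does not need CST's uniform operator bound, but under the original budgets it follows from (16). On any record, the learned and teacher weights satisfy $w_t\ge e^{-2\alpha}w_t^\star$. Hence $\sum_t|w_t-w_t^\star|=2\sum_t(w_t^\star-w_t)_+\le4\alpha$. TD errors are at most $2B$ in absolute value, so (19) gives $\|G_{\widehat\theta}-G_{\theta^\star}\|\le8B\alpha+3B\beta\le e_{\rm op}$ on every bounded input.

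## B Supporting results

**Lemma B.1 (Scalar descent).** *Let $f$ be differentiable on a closed interval $I$, with $0<f_-\le f'\le f_+$. Let $0<\eta\le f_+^{-2}$, $y\in\mathbb R$ and $z_0,z^\star\in I$. Projected gradient descent on $\frac12(f(z)-y)^2$ with step size $\eta$ satisfies*

$$|z_k-z^\star|\le\frac{|y-f(z^\star)|}{f_-}+e^{-\eta f_-^2k}|z_0-z^\star|.$$

*Proof.* By the mean value theorem, $f(z_k)-f(z^\star)=q(z_k-z^\star)$ for some $q\in[f_-,f_+]$. Put $\lambda=\eta f'(z_k)q\in[\eta f_-^2,1]$. Before projection, the next iterate minus $z^\star$ is the convex combination

$$(1-\lambda)(z_k-z^\star)+\lambda\,\frac{y-f(z^\star)}q.$$

Projection cannot increase the distance to $z^\star$. With $h=|y-f(z^\star)|/f_-$, we obtain

$$|z_{k+1}-z^\star|-h\le(1-\lambda)\big(|z_k-z^\star|-h\big).$$

Since $0\le1-\lambda\le e^{-\eta f_-^2}$, the claim follows by induction. $\square$

**Lemma B.2 (Nearly greedy policies).** *Every policy $\pi$ satisfies $\|Q^\star-Q^\pi\|\le\gamma D(\pi)$. If a policy $\pi'$ satisfies $Q^\pi(s,\pi'(s))\ge\max_aQ^\pi(s,a)-g$ for all $s$, then*

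$$D(\pi')\le\gamma D(\pi)+\frac g{1-\gamma}.$$

*Proof.* For any two policies, the Bellman equations give $Q^\pi-Q^{\pi'}=\gamma P(V^\pi-V^{\pi'})$. Taking one of them optimal proves the first claim.

For the second, put $h=\max_s(V^\pi-V^{\pi'})(s)$. The same identity gives

$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))-\gamma h\ge\max_aQ^\pi(s,a)-(g+\gamma h).$$

The maximum is at least $V^\pi(s)$, so $h\le g+\gamma h$ and therefore $g+\gamma h\le g/(1-\gamma)$. By the first claim, the maximum is also at least $V^\star(s)-\gamma D(\pi)$. Thus $0\le V^\star(s)-V^{\pi'}(s)\le\gamma D(\pi)+g/(1-\gamma)$ for every $s$. $\square$
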